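\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\lb}{\underline{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1:}}
\newcommand{\done}{\hfill$\blacksquare$}
\begin{document}

\title{When does a dividend-maximizing NatCat insurer\\ survive climate change?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the lifetime of an insurer with shot-noise Cox claims that maximizes expected discounted dividends while the climate keeps deteriorating, through a trend or a random sequence of tipping points. The premium follows the expected value principle. In a stationary climate, optimal dividends lead to certain ruin. We determine exactly how fast the expected annual number of claims $a_t$ has to grow for this to change. We assume that $a_t\to\infty$, that the deterioration is gradual (polynomial growth is allowed), that the catastrophe sizes satisfy a growth and moment condition, and that the claims are either light-tailed with controlled overshoots or subexponential with a regular failure rate. Then, given the climate path, every optimal strategy avoids ruin with positive probability if and only if $\int^\infty h(a_t)\,dt<\infty$, where $h$ is an explicit default rate. For light-tailed claims $h(a)$ is proportional to $1/a$, so that linear growth is critical. Gradual growth of the claim sizes does not enter the test. For deterministic trends with a divergent integral, we also find the exact logarithmic asymptotics of the survival probability. The proofs use no information on the shape of the optimal strategy.
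\end{abstract}

\section{Introduction}

Whether the insurance of natural catastrophes (NatCat) stays viable in a warming climate has become a question for risk theory. Albrecher, Azcue and Muler \cite{AAM24} approached it through de Finetti's criterion \cite{deF}, maximizing expected discounted dividends in a shot-noise Cox model. In \cite{AAM25} they added a climate tipping point, at which the risk deteriorates and the premium is adjusted. In all their numerical examples the tipping point raises the value of the company. They also note that one change point can stand in for a trend, and that many change points could be handled by iterating their scheme, although numerical errors may then accumulate.

A valuable company need not be a lasting one. In these models, as in the classical model (see Gerber \cite{G69}), the optimal strategy keeps the surplus bounded, and ruin is therefore certain. This is a long-standing objection to de Finetti's criterion. In economics it underlies the theorem of Dutta and Radner \cite{DR} that profit-maximizing firms are sure to fail. The usual remedies change the problem, by prescribing a rising barrier (Gerber \cite{G81}, Albrecher and Kainhofer \cite{AK}) or by imposing a ruin constraint (Hipp \cite{Hipp}).

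In this paper we keep the criterion and let the deterioration continue. Let $a_t$ be the expected annual number of claims in the climate of time $t$, $\mu$ the mean claim size before inflation, $\eta$ the safety loading and $q$ the discount rate. We work under three assumptions, stated in Section \ref{S:model}: gradual growth, a regular claim tail, and a growth and moment condition on the catastrophe sizes. We show that, when $a_t$ is large, every optimal strategy defaults at the asymptotic rate $h(a_t)$, where
\begin{equation}\label{intro}
h(a)=\frac{q^2}{R\eta\mu a}
\qquad\text{or}\qquad
h(a)=a\,\Prob(U>b)\ \text{ with }\ f(b)=\frac{q^2}{\eta\mu a^2}.
\end{equation}
The first formula is for light-tailed claims with adjustment coefficient $R$, the second for heavy-tailed claims $U$ with density $f$. If $a_t\to\infty$, then, given the climate path,
\[
\text{survival has positive probability}\iff\int_0^\infty h(a_t)\,dt<\infty
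\]
(Theorem \ref{T:test}). With light-tailed claims, ruin thus remains certain when claim numbers grow linearly, but not when they grow like $t(\log t)^2$. In this sense a faster deterioration makes the insurer safer, although its shareholders care only about dividends. The growth has to come from more catastrophes: if they only become larger, ruin can remain certain (Proposition \ref{P:large}).

The first formula in \eqref{intro} has a simple reading. At default the shareholders lose future profits worth about $\Phi=\eta\mu a/q$. One more unit of capital costs them $q$ per year and lowers the logarithm of the default rate by $R$. At the optimum, $q=Rh\Phi$. The difficulty is that the optimal strategy is unknown: it depends on time, climate and intensity, and it can have several bands \cite{AAM25}. Moreover, defaults contribute only a bounded amount to a value of order $a$, so a first-order approximation of the value cannot identify their rate. We therefore compare an arbitrary optimal strategy directly with perturbations of itself and with barrier strategies.

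Ruin probabilities for worsening risks and for growing portfolios, without dividend control, were studied by Kortschak et al.\ \cite{KLR} and Nyrhinen \cite{Ny}. Gordon and Rosenthal \cite{GR} argued by simulation that a firm has to grow in order to survive. For the stationary compound Poisson model, Gerber et al.\ \cite{GSS} used Cram\'er--Lundberg asymptotics to approximate the best barrier, and Cohen and Young \cite{CY} analyzed the diffusion limit of the optimal value. We are not aware of an earlier criterion for survival under unconstrained optimal dividends in a growing risk model.

Section \ref{S:model} sets up the model. Section \ref{S:aux} treats an auxiliary problem in a nearly stationary environment, from which Section \ref{S:rate} derives the default rate. Section \ref{S:main} contains the results on survival, Section \ref{S:ex} gives examples and Section \ref{S:concl} concludes. The proofs are collected in the Appendix.

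\section{A shot-noise risk model with continuing climate change}\label{S:model}

The \emph{climate} is a process $(\lb_t,\beta_t,k_t,c_t)_{t\ge0}$ with non-negative, non-decreasing, right-continuous components. They are the baseline intensity, the frequency of catastrophes, their magnitude and the scale of the claims. The climate is adapted to a filtration $(\mathcal G_t)$, which may also contain early warnings. We assume that $k_0$, $c_0$ and $\lb_0+\beta_0$ are positive.

Given $\mathcal G_\infty$, catastrophes occur at the points $T_i$ of a Poisson process with rate $\beta_t$. The claim intensity is
\[
\lambda_t=\lb_t+ze^{-dt}+\sum_{T_i\le t}k_{T_i}Y_i\,e^{-d(t-T_i)},\qquad z\ge0,\ d>0.
\]
Climate and catastrophes together form the \emph{environment}. Given the environment, claims occur at the points $\tau_j$ of a Poisson process with rate $\lambda_t$, and they have sizes $c_{\tau_j}U_j$. The sequences $(Y_i)$ and $(U_j)$ are i.i.d., positive, integrable and independent of each other and of the other sources of randomness. Put $\mu=\E U$ and $\Fb(y)=\Prob(U>y)$. As in \cite{AAM25}, the premium is based on the long-run mean intensity of the current climate:
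\[
a_t=\lb_t+\frac{\beta_tk_t\E Y}{d},\qquad p_t=(1+\eta)\mu\,a_tc_t,\qquad\eta>0 .
\]
The uncontrolled surplus is
\[
X_t=x+\int_0^tp_s\,ds-\sum_{\tau_j\le t}c_{\tau_j}U_j,\qquad x\ge0 .
\]
The company observes the usual augmentation $(\mathcal F_t)$ of the filtration generated by $(\mathcal G_t)$, the catastrophes and the claims. We write $\E_\sigma$ and $\Prob_\sigma$ for conditioning on $\mathcal F_\sigma$.

An admissible strategy is a non-decreasing, adapted, c\`adl\`ag process $L$ with $L_{0^-}=0$. It satisfies $L_t\le X_t$ before the ruin time $\tau=\inf\{t:X_t-L_{t^-}<0\}$ and pays nothing from $\tau$ on. Its surplus is $Z_t=(X_t-L_t)I_{\{t<\tau\}}$. It is \emph{optimal} if it maximizes
\[
J(L)=\E\int_{[0,\infty)}e^{-qt}\,dL_t,\qquad q>0 .
\]

\noindent\textbf{Assumption (A1):} $\E\int_0^\infty e^{-qt}p_t\,dt<\infty$, and there are $\theta_1>0$ and $C_0$ such that
\[
\E_t\Big[(p_{t+1}/p_t)^{a_t^{\theta_1}}\Big]\le C_0\quad\text{for all }t\ge0 .
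\]
This is our notion of gradual growth. It holds for polynomial trends and for the cascades of tipping points in Section \ref{S:ex}.

\medskip\noindent\textbf{Assumption (A2):} One of the following holds.
\begin{itemize}
\item[(LT)] The equation $\E e^{RU}=1+(1+\eta)\mu R$ has a root $R>0$, and for some $R'>R$
\[
\sup_{y\ge0:\,\Fb(y)>0}\E\big[e^{R'(U-y)}\,\big|\,U>y\big]<\infty .
\]
In this case put $\gamma=0$ and $\varrho(a)=1/R$.
\item[(HT)] The claim law belongs to $\mathcal S^*$, that is, $\Fb>0$ and $\int_0^y\Fb(y-u)\Fb(u)\,du\sim2\mu\Fb(y)$. For large $y$ it has a positive density $f$, the function $w=\Fb/f$ is continuously differentiable, and $w'(y)\to\gamma\in[0,1)$. In this case let $b(a)$ be the large root of $f(b)=q^2/(\eta\mu a^2)$ and put $\varrho(a)=w(b(a))$.
\end{itemize}
Case (LT) covers bounded and gamma claims, hence all claim laws in the examples of \cite{AAM25}. Case (HT) covers lognormal and heavy-tailed Weibull claims ($\gamma=0$), and Pareto claims of index $1/\gamma>1$. In both cases define, in agreement with \eqref{intro},
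\begin{equation}\label{defh}
h(a)=\frac{q^2\varrho(a)}{\eta\mu a},\qquad\omega_U=\frac{1-\gamma}{1+\gamma}.
\end{equation}

\noindent\textbf{Assumption (A3):} There are $\theta_2\in[0,1)$ and $r>1$ with $k_t\le C_0a_t^{\theta_2}$ and $\E Y^r<\infty$, such that
\begin{equation}\label{omega}
\omega_Y:=(1-\theta_2)\min\{r-1,r/2\}>\omega_U .
\end{equation}
For constant $k_t$, any finite moment of order $r>2$ is enough.

\begin{proposition}\label{P:exist}
Under (A1), an optimal strategy exists.
\end{proposition}

\begin{lemma}\label{L:RV}
Under (HT), $b(a)$ is well defined for large $a$. The functions $b$ and $\varrho$ tend to infinity and vary regularly with index $1-\omega_U$, and $\int_y^\infty\Fb\le C(1+y)\Fb(y)$ for $y\ge0$. In both cases of (A2), $h$ is eventually decreasing and varies regularly with index $-\omega_U$.
\end{lemma}

We redefine $h$ for small $a$ so that it is positive, bounded and non-increasing. From now on $L$ is an arbitrary optimal strategy, with surplus $Z$ and ruin time $\tau$.

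\section{An auxiliary problem up to an exit time}\label{S:aux}

Assume (A1)--(A3). Fix $\kappa>0$ with $3\kappa<\theta_1$, $2\kappa<\omega_U$ and $3r\kappa<\omega_Y-\omega_U$. For a finite stopping time $t$ put
\[
a=a_t,\qquad\delta=a^{-\kappa},\qquad\ell=\ell(a)=(\log a)^2,\qquad\ell_0=(\log a)^{3/2},
\]
and write $h,\varrho,b$ for the values at $a$. The statements of this section and the next hold on the event that $a$ exceeds a sufficiently large constant. Constants $C$, and terms $o(\cdot)$ as $a\to\infty$, depend only on $q$, $d$, $\eta$, the laws of $U$ and $Y$, and the constants in the assumptions. Let
\[
\Pi_t=\E_t\int_t^\infty e^{-q(s-t)}p_s\,ds ,
\]
and call $t$ \emph{regular} if $|\lambda_t-a|\le\delta^2a$.

\begin{lemma}\label{L:env}
We have $\Pi_t\le Cp_t$. There is an event $\Omega_t$ with
\begin{equation}\label{bad}
\Prob_t(\Omega_t^c)\le\E_t\big[p_{t+3\ell}/p_t\,;\,\Omega_t^c\big]\le C\ell^r\delta^{-3r}a^{-\omega_Y}=o(h)
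\end{equation}
on which, for $0\le s\le3\ell$,
\[
p_{t+s}\le(1+\delta^3)p_t,\qquad\big|\lambda_{t+s}-a-e^{-ds}(\lambda_t-a)\big|\le C\delta^3a .
\]
In particular, if $\lambda_t\le a^2$, then on $\Omega_t$ all times in $[t+\ell_0,t+3\ell]$ are regular.
\end{lemma}

\begin{lemma}\label{L:over}
There is a constant $K_0$ such that $\Prob_t(\tau\le t+1)\ge1/2$ whenever $\lambda_t\ge K_0a$. This requires only (A1).
\end{lemma}

Now let $t$ be regular, and choose the monetary unit so that $c_t=1$. The environment is nearly stationary until the exit time
\[
\zeta=(t+3\ell)\wedge\inf\{s>t:\ p_s>(1+\delta)p_t\ \text{ or }\ |\lambda_s-a|>\delta a\},
\]
which equals $t+3\ell$ on $\Omega_t$. Put $\Phi=\eta\mu a/q$, so that $\varrho/\Phi=h/q$.

Let $\sigma\in[t,\zeta)$ be a stopping time. A \emph{competitor} from $(\sigma,y)$ is a strategy $\widetilde L$ started at time $\sigma$ with surplus $y\ge0$. It may close the company by paying out the surplus, and it does so at $\zeta$ at the latest. If $\widetilde Z$ is its surplus and $\widetilde\tau$ its time of ruin or closure, let
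\[
A_\sigma(\widetilde L)=q\,\E_\sigma\int_\sigma^{\widetilde\tau\wedge\zeta}e^{-q(s-\sigma)}\widetilde Z_s\,ds,
\qquad g_\sigma(\widetilde L)=\E_\sigma e^{-q(\widetilde\tau\wedge\zeta-\sigma)} .
\]
Thus $A$ measures the cost of holding capital and $\Phi g$ the cost of default. We write $A_\sigma$ and $g_\sigma$ for the same quantities under $L$. Errors are measured by
\[
\Err_\sigma=\E_\sigma\big[e^{-q(\zeta-\sigma)}\Pi_\zeta\big]+a\,\E[U;U>\delta a].
\]
Since $\Pi_\zeta\ge\Phi$, for stopping times $\sigma'\ge\sigma$ we have
\begin{equation}\label{err}
\E_\sigma e^{-q(\zeta-\sigma)}\le\Err_\sigma/\Phi,\qquad
\E_\sigma\big[e^{-q(\sigma'-\sigma)}\Err_{\sigma'};\sigma'<\zeta\big]\le\Err_\sigma .
\end{equation}
Let $Z^-_\sigma=X_\sigma-L_{\sigma^-}$ be the surplus before the payment at time $\sigma$. We say that $L$ \emph{visits} $(\sigma,y)$ if $\sigma<\tau$ and $y\in[Z_\sigma,Z^-_\sigma]$ is $\mathcal F_\sigma$-measurable.

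\begin{proposition}\label{P:master}
If $L$ visits $(\sigma,y)$, then every competitor $\widetilde L$ from $(\sigma,y)$ satisfies
\begin{equation}\label{master}
A_\sigma+(1-C\delta)\Phi g_\sigma\le A_\sigma(\widetilde L)+(1+C\delta)\Phi g_\sigma(\widetilde L)+C\Err_\sigma .
\end{equation}
\end{proposition}

Let $\psi$ be the ruin probability of the Cram\'er--Lundberg model with claims $U$, loading $\eta$ and no dividends, with $\psi(y)=1$ for $y<0$. Let $L^{\mathrm{bar}}$ be the competitor that pays out all surplus above $\sqrt a$ in case (LT), and above $b$ in case (HT).

\begin{lemma}\label{L:CL}
The following hold uniformly in $y\ge0$.
\begin{itemize}
\item[(a)] Every strategy started from $(\sigma,y)$ has $\Prob_\sigma(\widetilde\tau\wedge\zeta\le\sigma+\delta/2)\ge\psi(y)-o(1)$.
\item[(b)] $g_\sigma(L^{\mathrm{bar}})\le\psi(y)+o(1)+\Err_\sigma/\Phi$.
\item[(c)] Under (HT), $g_\sigma(L^{\mathrm{bar}})\le(1+o(1))h/q+C(1+y)\Fb(y)I_{\{y<b\}}+\Err_\sigma/\Phi$.
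\item[(d)] If $L$ visits $(\sigma,y)$, then $|g_\sigma-\psi(y)|\le o(1)+C\Err_\sigma/\Phi$.
\end{itemize}
\end{lemma}

\section{The asymptotic default rate of an optimal strategy}\label{S:rate}

Lemma \ref{L:CL}(d) determines $g_\sigma$ only up to $o(1)$. The next result works at the much smaller scale $h$ and is the central step of the paper. The quantity
\[
\chi_s=\Prob_s(\tau\wedge\zeta\le s+\delta)+\delta\lambda_s\Fb(Z_s/c_s)
\]
accounts for the possibility that the company is already close to ruin at time $s$.

\begin{proposition}\label{P:local}
For each $\eps>0$ there is a constant $K$ such that, if $t$ is regular and $a$ is large enough, then for every stopping time $s\ge t$
\[
(1-\eps)\varrho-K\Err_s\le\Phi g_s\le(1+\eps)\varrho+K(\Err_s+\Phi\chi_s)\qquad\text{on }\{s<\tau\wedge\zeta\}.
\]
\end{proposition}

Averaging over $s$ removes the error terms.

\begin{theorem}\label{T:rate}
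Assume (A1)--(A3) and let $t$ be a finite stopping time. On $\{\tau>t\}$, as $a=a_t\to\infty$,
\begin{itemize}
\item[(a)] $\Prob_t(\tau\le t+\ell)\ge(1-o(1))\,h\ell$.
\end{itemize}
If $t$ is regular, then also
\begin{itemize}
\item[(b)] $\Prob_t(t+\ell<\tau\le t+2\ell+1)\le(1+o(1))\,h\ell$,
\item[(c)] $\Prob_t(\tau\le t+\ell)\le1/(1+\eta)+o(1)$.
\end{itemize}
\end{theorem}

The theorem needs $a_t$ to be large, but not to keep growing. It therefore also applies to a large portfolio after its last tipping point.

\section{Survival under continuing climate change}\label{S:main}

\begin{theorem}\label{T:test}
Assume (A1)--(A3) and $a_t\to\infty$ a.s. For all $x,z\ge0$ and every optimal strategy, almost surely,
\[
\Prob(\tau=\infty\mid\mathcal G_\infty)>0\quad\Longleftrightarrow\quad\int_0^\infty h(a_t)\,dt<\infty .
\]
In case (LT) the condition reads $\int_0^\infty dt/a_t<\infty$.
\end{theorem}

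Conditioning on $\mathcal G_\infty$ only serves to state the result path by path. The company itself does not know the future climate. Note that the severity $c_t$ does not appear in the test.

\begin{theorem}\label{T:tail}
If in addition the climate is deterministic and $\int_0^\infty h(a_t)\,dt=\infty$, then
\[
\log\Prob(\tau>t)\sim-\int_0^th(a_s)\,ds\qquad\text{as }t\to\infty .
\]
\end{theorem}

Without (A3), single catastrophes can be a second cause of ruin.

\begin{proposition}\label{P:large}
Assume (A1) and $a_t\to\infty$ a.s., and let $\Fb_Y(y)=\Prob(Y>y)$.
\begin{itemize}
\item[(a)] Every optimal strategy is a.s.\ ruined on $\{\int_0^\infty\beta_t\Fb_Y(K_0a_t/k_t)\,dt=\infty\}$.
\item[(b)] Assume also (A2), and (A3) without the inequality in \eqref{omega}. Let $0<\omega<\min\{\omega_U,\omega_Y\}$. Then every optimal strategy has $\Prob(\tau=\infty\mid\mathcal G_\infty)>0$ a.s.\ on $\{\int_0^\infty a_t^{-\omega}dt<\infty\}$.
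\end{itemize}
\end{proposition}

For instance, let $\lb_t$ and $\beta_t>0$ be constant, $Y$ unbounded and $k_t\to\infty$. By (a), ruin is then certain at every speed of growth allowed by (A1).

\section{Examples}\label{S:ex}

From \eqref{defh} we obtain the following default rates.
\begin{center}
\begin{tabular}{ll}
claim law & default rate\\\hline
exponential & $h(a)=q^2(1+\eta)/(\eta^2a)$\\
Weibull with shape $\alpha<1$ & $h(a)\asymp a^{-1}(\log a)^{1/\alpha-1}$\\
lognormal & $h(a)=a^{-1+o(1)}$\\
Pareto with index $\alpha>1$ & $h(a)\asymp a^{-(\alpha-1)/(\alpha+1)}$
\end{tabular}
\end{center}

\subsection{Example 1: A cascade of tipping points}

Let tipping points be separated by i.i.d.\ Erlang times with observable phases. Denote by $a^{(n)}$ and $p^{(n)}$ the values of $a_t$ and $p_t$ after the $n$-th one. Suppose that they are deterministic, that $a^{(n)}\to\infty$, and that $p^{(n+1)}/p^{(n)}\le1+C/(n+1)$. Then $a^{(n)}$ and $p^{(n)}$ grow at most polynomially. The number of tipping points in a year is dominated by a Poisson variable, so (A1) holds for small $\theta_1$. Under (A2) and (A3), Theorem \ref{T:test} and the three-series theorem give
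\[
\Prob(\tau=\infty)>0\iff\sum_nh(a^{(n)})<\infty .
\]

\subsection{Example 2: A linear trend}

Assume (LT) and (A3), and let only $\beta_t$ change, linearly in time, so that $a_t\sim\nu t$. Ruin is certain, and Theorem \ref{T:tail} gives
\[
\Prob(\tau>t)=t^{-\nu_*/\nu+o(1)},\qquad\nu_*=\frac{q^2}{R\eta\mu}.
\]
The expected lifetime is finite for $\nu<\nu_*$ and infinite for $\nu>\nu_*$. For exponential claims and $q=\eta=1/5$, as in Example 1 of \cite{AAM25}, we get $\nu_*=6/5$.

\subsection{Example 3: A power trend with Pareto catastrophes}

Let $\beta_t=(1+t)^m$ with $m>0$, keep the other climate components constant, and let $Y$ be Pareto with index $\alpha_Y>1$. Let the claims satisfy (LT) or follow a law from the table. Then
\[
\Prob(\tau=\infty)>0\iff m>\max\Big\{\frac{1+\gamma}{1-\gamma},\ \frac1{\alpha_Y-1}\Big\}.
\]
Indeed, for $m\le1/(\alpha_Y-1)$ Proposition \ref{P:large}(a) applies. For $1/(\alpha_Y-1)<m\le1/\omega_U$, Assumption (A3) holds with $r$ close to $\alpha_Y$, and the integral in Theorem \ref{T:test} diverges. In the remaining case Proposition \ref{P:large}(b) applies with $r$ close to $\alpha_Y$ and $\omega$ slightly above $1/m$.

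\section{Conclusion}\label{S:concl}

Under gradual deterioration and our conditions on claims and catastrophes, the survival of a dividend-maximizing NatCat insurer is decided by an explicit integral. When catastrophes become more frequent and are priced accordingly, the profits at stake grow faster than the capital needed to protect them. The shareholders then choose an ever smaller default rate, and certain ruin is no longer a consequence of de Finetti's criterion. The default rate is asymptotic, and unbounded growth is an idealization. We also rely on an observable intensity and on immediate repricing. It remains open how the test changes if premiums lag behind the climate.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{S:model}}

Allowing closure does not change the optimal value, since the company can instead pay out its surplus and never pay again. Consider a strategy, possibly with closure, started from $(\sigma,y)$ and ending at time $\widetilde\tau$. For $\sigma'>\sigma$, integration by parts gives the standard identity
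\begin{multline}\label{parts}
\int_{[\sigma,\sigma')}e^{-q(s-\sigma)}d\widetilde L_s+e^{-q(\sigma'-\sigma)}\widetilde Z_{\sigma'^-}
=y+\int_\sigma^{\widetilde\tau\wedge\sigma'}e^{-q(s-\sigma)}(p_s-q\widetilde Z_s)\,ds\\
-\sum_{\sigma<\tau_j<\sigma'}e^{-q(\tau_j-\sigma)}\min\{\widetilde Z_{\tau_j^-},c_{\tau_j}U_j\}.
\end{multline}
By (A1), the second term on the left vanishes as $\sigma'\to\infty$. In particular, the strategy is worth at most $y+\Pi_\sigma$.

\pf{Proposition \ref{P:exist}} We use a lattice argument in the spirit of Topkis \cite{To}. Represent a strategy by the process $\widehat L$ that equals its cumulative dividends before ruin or closure, and $\infty$ from then on. This gives exactly the adapted, non-decreasing, right-continuous processes with $\widehat L_t\in[0,X_t]\cup\{\infty\}$ for all $t$. They form a lattice. By \eqref{parts} and compensation,
\[
J(\widehat L)=x+\E\int_0^\infty e^{-qt}\varphi_t(\widehat L_t)\,dt,
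\]
where $\varphi_t(\infty)=0$ and, for $0\le l\le X_t$,
\[
\varphi_t(l)=p_t-q(X_t-l)-\lambda_t\int\min\{X_t-l,c_tu\}\,\Prob(U\in du).
\]
Hence $J(\widehat L\wedge\widehat L')+J(\widehat L\vee\widehat L')=J(\widehat L)+J(\widehat L')$.

Let $V=\sup J<\infty$ and choose $\widehat L^n$ with $J(\widehat L^n)\ge V-2^{-n}$. By induction on $m$, $J(\min_{n\le j\le m}\widehat L^j)\ge V-2^{1-n}$. The function $\varphi_t$ is continuous on the compact set $[0,X_t]\cup\{\infty\}$ and is at most $p_t$. We apply Fatou's lemma as $m\to\infty$ and then as $n\to\infty$. It follows that the right-continuous version of $\liminf_n\widehat L^n$, which belongs to the lattice, has value $V$. Removing closure as above gives an optimal admissible strategy.\done

\pf{Lemma \ref{L:RV}} For large $y$ we have $(\log f)'=-(1+w')/w<0$. So $f$ eventually decreases strictly to zero, $b(a)$ is well defined, and $b(a)\to\infty$. Laws in $\mathcal S^*$ are long-tailed \cite{Kl}, which means $\int_y^{y+1}du/w(u)\to0$. Since $w'$ is bounded, $w\to\infty$. Using $w(y)/y\to\gamma$, we see that both
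\[
\frac{d\log b}{d\log a}=\frac{2w(b)}{b(1+w'(b))}\qquad\text{and}\qquad\frac{d\log\varrho}{d\log a}=\frac{2w'(b)}{1+w'(b)}
\]
tend to $2\gamma/(1+\gamma)=1-\omega_U$. This proves the claims on $b$, $\varrho$ and $h$. Finally, $(w\Fb)'=-(1-w')\Fb$ gives $\int_y^\infty\Fb\le Cw(y)\Fb(y)\le Cy\Fb(y)$ for large $y$.\done

\subsection{Proofs of Section \ref{S:aux}}

If $L$ visits $(\sigma,y)$, its remaining payments maximize the conditional expected discounted dividends from $(\sigma,y)$. Otherwise we could switch to a better continuation on the event where it is better. In particular, the remaining payments are worth at least $y$.

\pf{Lemma \ref{L:env}} The bound in (A1) extends to stopping times by right-continuity and Fatou's lemma. Since $a_s$ and $p_s$ are non-decreasing, iteration gives
\begin{equation}\label{iter}
\E_t\big[(p_{t+n}/p_t)^{a^{\theta_1}}\big]\le C_0^n,\qquad n\ge1.
\end{equation}
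By Jensen's inequality, $\E_tp_{t+n}\le e^{qn/2}p_t$ for large $a$, so $\Pi_t\le Cp_t$.

Let $t'$ be the first time at which $p$ exceeds $(1+\delta^3)p_t$. By \eqref{iter},
\[
\Prob_t(t'\le t+3\ell)\le C_0^{3\ell+2}(1+\delta^3)^{-a^{\theta_1}}.
\]
This decays faster than any power of $a$, because $3\kappa<\theta_1$. Before $t'$, each of the non-decreasing processes $\lb_s$ and $a_s-\lb_s$ moves by at most $\delta^3a$. Let $M_s$ be the compensated sum of the shots $k_{T_i}Y_i$ in $(t,(t+s)\wedge t']$. For $t+s<t'$,
\[
\lambda_{t+s}=a+e^{-ds}(\lambda_t-a)+O(\delta^3a)+\int_0^se^{-d(s-u)}dM_u ,
\]
and the last integral is at most $2\sup_{u\le s}|M_u|$ in absolute value.

Given the climate, $M$ is a compensated Poisson integral, with $\beta_sk_s\le Ca$ and $k_s\le Ca^{\theta_2}$. The standard moment inequalities for such integrals (Burkholder--Davis--Gundy for $r\le2$, Kunita for $r>2$) give
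\[
\E_t\sup_{s\le3\ell}|M_s|^r\le C\ell a^{1+\theta_2(r-1)}+C(\ell a^{1+\theta_2})^{r/2}I_{\{r>2\}}\le C\ell^ra^{r-\omega_Y}.
\]
Take $\Omega_t=\{t'>t+3\ell,\ \sup_{s\le3\ell}|M_s|\le\delta^3a\}$. Markov's inequality bounds $\Prob_t(\Omega_t^c)$ as claimed. By \eqref{iter}, the expectation in \eqref{bad} is at most $2\Prob_t(\Omega_t^c)+2^{1-a^{\theta_1}}C_0^{3\ell+1}$. The last assertion holds because $a^2e^{-d\ell_0}\to0$.\done

\pf{Lemma \ref{L:over}} We may assume $\tau>t$. The remaining payments of $L$ are worth at least $Z_t$. By \eqref{parts}, the expected discounted claim payments are therefore at most $\Pi_t\le Cac_t$; this bound used only (A1). On $[t,t+1]$ the intensity is at least $e^{-d}K_0a$. By the law of large numbers, with conditional probability at least $3/4$ the claims in $(t,t+1]$ exceed $e^{-d}K_0a\mu c_t/2$. If $\tau>t+1$, they are all paid. Markov's inequality gives $\Prob_t(\tau>t+1)\le1/4+C/K_0$.\done

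\pf{Proposition \ref{P:master}} Apply \eqref{parts} with $\sigma'=\zeta$ to $L$ and to $\widetilde L$. Almost surely no claim occurs at $\zeta$. For either strategy, the payments from $\zeta$ on are worth the surplus at $\zeta^-$ plus an amount in $[0,\Pi_\zeta]$.

Every claim up to the end of the strategy is paid in full, except a claim that causes ruin. Before $\zeta$, the unpaid part of that claim is at most $2\delta a+2U_jI_{\{U_j>\delta a\}}$. Its expected discounted value is thus at most $C\delta\Phi g+C\Err_\sigma$, where $g$ is $g_\sigma$ or $g_\sigma(\widetilde L)$.

Before $\zeta$, the profit rate $\pi_s=p_s-\mu c_s\lambda_s$ equals $(1+O(\delta))q\Phi$. Hence
\[
\int_{\widetilde\tau\wedge\zeta}^\zeta e^{-q(s-\sigma)}\pi_s\,ds=(1+O(\delta))\,\Phi\,\big(e^{-q(\widetilde\tau\wedge\zeta-\sigma)}-e^{-q(\zeta-\sigma)}\big).
\]
Compensating the claims and using \eqref{err}, we find that $\widetilde L$ is worth
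\[
y+\E_\sigma\int_\sigma^\zeta e^{-q(s-\sigma)}\pi_s\,ds-A_\sigma(\widetilde L)-(1+O(\delta))\Phi g_\sigma(\widetilde L)+O(\Err_\sigma).
\]
The same formula holds for $L$. The first two terms do not depend on the strategy, so optimality gives \eqref{master}.\done

\medskip
Let $\psi_{\eta'}$ be the Cram\'er--Lundberg ruin probability with loading $\eta'>0$. We use the following classical facts.
\begin{itemize}
\item[(C1)] By the Pollaczek--Khinchine formula, $\psi_{\eta'}(0)=1/(1+\eta')$, the function $\psi_{\eta'}$ is positive and continuous on $[0,\infty)$ and decreases to zero, and $\psi_{\eta'}\to\psi$ uniformly as $\eta'\to\eta$ \cite[Ch.~IV]{AA}.
\item[(C2)] Under (LT), $\psi(y)\le e^{-Ry}$, and $e^{Ry}\psi(y)$ has a positive limit as $y\to\infty$. For $\eta'<\eta$, the function $\psi_{\eta'}$ also decays exponentially \cite[Ch.~IV]{AA}.
\item[(C3)] Under (HT), $\psi_{\eta'}(y)\sim(\eta'\mu)^{-1}\int_y^\infty\Fb$ \cite{EV,Kl}.
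\item[(C4)] Under (HT), let $(S_i)$ be a random walk with negative drift whose increments have a right tail equivalent to $\Fb$, and let $N=\min\{i\ge1:S_i\le0\}$. Then $\Prob(\max_{i\le N}S_i>y)\sim\E N\,\Fb(y)$ (Asmussen \cite{As}; see also \cite{FPZ}).
\end{itemize}

\pf{Lemma \ref{L:CL}} Measure time after $\sigma$ by the clock $\int_\sigma^s\lambda_u\,du$. In this clock the $U_j$ arrive at unit Poisson rate, independently of $\mathcal F_\sigma$. Before $\zeta$ the clock runs at a speed between $(1-\delta)a$ and $(1+\delta)a$.

Fix $0<\eta_1<\eta<\eta_2$. For large $a$ and before $\zeta$, the increments of $X$ are at most those of the Cram\'er--Lundberg process with loading $\eta_2$ driven by the same $U_j$. The increments of $X/(1+\delta)$ are at least those of the process with loading $\eta_1$.

(a) The probability is at least that of ruin within clock time $\delta a/4$ for loading $\eta_2$. Since $\delta a\to\infty$, this is $\psi_{\eta_2}(y)-o(1)$ uniformly in $y$. Let $\eta_2\downarrow\eta$.

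(b) and (c). Let $n$ be the barrier level and $n'=n/(1+\delta)$. Reflection is monotone in the increments. So, before $\zeta$, the surplus of $L^{\mathrm{bar}}$ divided by $1+\delta$ dominates the $\eta_1$-process started at $y/(1+\delta)$ with a barrier at $n'$. Let $\Theta$ be the ruin time of the latter and $q'=q/((1+\delta)a)$. Then
\[
g_\sigma(L^{\mathrm{bar}})\le\E e^{-q'\Theta}+\Err_\sigma/\Phi .
\]
After reaching the barrier, and ignoring ruin, the reflected process moves in i.i.d.\ cycles. Each consists of a wait at the barrier and an excursion below it. The cycle length $\Theta_1$ has finite mean, and its law does not depend on $a$. Let $P_a$ be the probability that an excursion is deeper than $n'$. Summing over the cycles,
\[
\E e^{-q'\Theta}\le\psi_{\eta_1}\Big(\frac y{1+\delta}\Big)I_{\{y<n\}}+\frac{P_a}{1-\E e^{-q'\Theta_1}},
\qquad1-\E e^{-q'\Theta_1}\sim\frac qa\,\E\Theta_1 .
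\]
Under (LT), $P_a\le\E\psi_{\eta_1}(n'-U)$ is exponentially small in $\sqrt a$.

Under (HT), apply (C4) to the walk whose steps are a claim minus the premium earned until the next claim. Then $N$ is the number of claims in a cycle, and $\E N=\E\Theta_1$ by Wald's identity. If an excursion gets deeper than $n'$, the walk exceeds $n'-l$ unless the next premium amount exceeds $l$. That amount is independent of the past. Letting $a\to\infty$ and then $l\to\infty$ gives $P_a\le(1+o(1))\E\Theta_1\Fb(n')$.

Next, for a large constant $y_0$ and $2y_0\le y\le b$,
\[
\log\frac{\Fb(y/(1+\delta))}{\Fb(y)}\le\delta\sup_{y_0\le u\le b}\frac u{w(u)}\to0 .
\]
Indeed, the supremum is bounded if $\gamma>0$, and is at most $b=a^{o(1)}$ if $\gamma=0$. So the term containing $P_a$ is at most $(1+o(1))a\Fb(b)/q=(1+o(1))h/q$. Together with (C3) and Lemma \ref{L:RV}, this proves (c). In both cases the term containing $P_a$ is $o(1)$, and (b) follows from (C1) on letting $\eta_1\uparrow\eta$.

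(d) The lower bound follows from (a). The upper bound follows from (b) and \eqref{master}, since $A_\sigma(L^{\mathrm{bar}})\le n=o(\Phi)$.\done

\subsection{Proofs of Section \ref{S:rate}}

\pf{Proposition \ref{P:local} in case (LT)} Fix $0<u<B$. The constants $K$ and the terms $o(1)$ may depend on $u$ and $B$.

\emph{Step 1: the first passage below $B$.} Suppose that $L$ visits $(\sigma_0,y_0)$, where $\sigma_0<\zeta$ and $y_0\ge B$. Put
\[
\sigma=\inf\{s'\ge\sigma_0:Z_{s'}<B\}\le\tau,\qquad\xi=\min\{Z^-_\sigma,B\},
\]
and define $Q(\phi)=\E_{\sigma_0}[e^{-q(\sigma-\sigma_0)}\phi(\xi);\sigma<\zeta]$. On $\{\sigma<\zeta\}$, either $L$ visits $(\sigma,\xi)$, or $\sigma=\tau$ and $\xi<0$. Since $Q(1)\le Q(\psi)/\psi(B)$, Lemma \ref{L:CL}(d) and \eqref{err} give
\begin{equation}\label{gQ}
g_{\sigma_0}=(1+o(1))\,Q(\psi)+O(\Err_{\sigma_0}/\Phi).
\end{equation}

The case $\xi<B$ occurs only when a claim takes the surplus from a level at least $B$ to a level below $B$. By compensation, $Q$ is therefore a mixture of the point mass at $B$ and of the laws of $B-c(U-y)$ given $U>y$, where $y\ge0$ and $1\le c\le1+\delta$. Fix $R''\in(R,R')$. By (LT),
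\[
Q\big(e^{R''(B-\cdot)}\big)\le CQ(1),
\]
with $C$ independent of $B$.

Let $v=\pm u$ and use (C2). For $y\ge B/2$, the ratio $\psi(y+v)/\psi(y)$ tends to $e^{-Rv}$ uniformly as $B\to\infty$. For $y<B/2$,
\[
|\psi(y+v)-e^{-Rv}\psi(y)|\le e^{Ru}e^{-Ry}\le e^{Ru}e^{-RB}e^{-(R''-R)B/2}e^{R''(B-y)}.
\]
Moreover, $e^{-RB}Q(1)\le CQ(\psi)$. Hence there are numbers $\eps_B>0$, with $\eps_B\to0$ as $B\to\infty$ for fixed $u$, such that
\begin{equation}\label{shift}
Q(\psi(\cdot+v))\le(e^{-Rv}+\eps_B)\,Q(\psi).
\end{equation}

\emph{Step 2: shifted strategies.} Let $L^v$ be the following competitor from $(\sigma_0,y_0+v)$. It makes the same payments as $L$ until $L$ reaches $(\sigma,\xi)$. This is admissible because $B>u$. Its surplus is then $\xi+v$. If this is negative, it is ruined, and otherwise it continues with $L^{\mathrm{bar}}$. By Lemma \ref{L:CL}(b) and \eqref{err},
\begin{align*}
g_{\sigma_0}(L^v)&\le Q(\psi(\cdot+v))+o(1)Q(1)+2\Err_{\sigma_0}/\Phi,\\
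A_{\sigma_0}(L^v)&\le A_{\sigma_0}+v\big(1-\E_{\sigma_0}e^{-q(\sigma\wedge\zeta-\sigma_0)}\big)+\sqrt a\,Q(1)\\
&\le A_{\sigma_0}+v+(u+\sqrt a)Q(1)+u\Err_{\sigma_0}/\Phi .
\end{align*}
Since $u+\sqrt a=o(\Phi)$, \eqref{gQ} and \eqref{shift} show that, for large $a$,
\begin{equation}\label{star}
A_{\sigma_0}(L^v)+(1+C\delta)\Phi g_{\sigma_0}(L^v)\le A_{\sigma_0}+v+(e^{-Rv}+2\eps_B)\Phi g_{\sigma_0}+K\Err_{\sigma_0}.
\end{equation}

\emph{Step 3: the lower bound.} If $Z_s<B$, then $g_s\ge\psi(B)-o(1)$ by Lemma \ref{L:CL}(a), which is more than we need. Otherwise take $(\sigma_0,y_0)=(s,Z_s)$. Consider the competitor that pays $u$ at once and then follows $L^{-u}$. By \eqref{master} and \eqref{star},
\begin{equation}\label{low}
u\le(e^{Ru}-1+3\eps_B)\,\Phi g_s+K\Err_s .
\end{equation}

\emph{Step 4: the upper bound.} Now let
\[
\sigma_0=\inf\{s'>s:L_{s'}-L_s\ge u\},\qquad y_0=Z_s+X_{\sigma_0}-X_s-u,
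\]
and $D=\{\sigma_0<\tau\wedge\zeta,\ y_0\ge B\}$. On $D$, the strategy $L$ visits $(\sigma_0,y_0)$. Consider the competitor from $(s,Z_s)$ with cumulative payments $(L_{s'}-L_s-u)^+$, modified as follows. On $D$ it follows $L^u$ from $(\sigma_0,y_0+u)$. On $D^c$ it closes at $\tau\wedge\zeta$, unless it is ruined at that moment.

Write $g_s=g'+g''$, where $g'$ is the contribution of $D^c$ and $g''=\E_s[e^{-q(\sigma_0-s)}g_{\sigma_0};D]$. On $D^c$ the two strategies make the same contribution to $g$. Before $\sigma_0$, and throughout on $D^c$, the competitor holds at most $u$ more capital than $L$. This cost and the discounted term $v=u$ of \eqref{star} add up to at most $u$. So \eqref{master}, \eqref{star} and \eqref{err} give
\begin{equation}\label{up}
(1-e^{-Ru}-3\eps_B)\,\Phi g''\le u+\Phi g'+K\Err_s .
\end{equation}

It remains to bound $g'$. Let $\sigma'$ be the first time $s'\ge s$ with $Z_s+X_{s'}-X_s<B+u$. On $D^c\cap\{\tau<\zeta\}$ we have $\sigma'\le\tau$. Hence
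\[
g'\le\Prob_s(\sigma'\le\tau,\ \sigma'<\zeta)+\Err_s/\Phi .
\]
On $\{s+\delta/2<\sigma'<\zeta\}$, the $\eta_1$-process of the previous proof, started from zero, is at most $B+u$ at some clock time beyond $\delta a/4$. By an exponential supermartingale bound, this has probability $O(e^{-\delta a/K})$. On $\{\sigma'\le(s+\delta/2)\wedge\tau,\ \sigma'<\zeta\}$, Lemma \ref{L:CL}(a) gives $\Prob_{\sigma'}(\tau\wedge\zeta\le s+\delta)\ge\psi(B+u)/2$. Therefore
\[
\Phi g'\le K\Phi\chi_s+\Err_s+o(1).
\]
Finally, choose first $u$ small and then $B$ large. Then $u/(e^{Ru}-1+3\eps_B)$ and $u/(1-e^{-Ru}-3\eps_B)$ are as close to $1/R=\varrho$ as we wish. The claim follows from \eqref{low} and \eqref{up}.\done

\pf{Proposition \ref{P:local} in case (HT)} Note that $a\Phi/q=1/f(b)$. For $v\in[1/2,2]$ let
\[
\Gamma(v)=\inf_{y\ge0}\big\{y+v\Fb(y)/f(b)\big\}\le b+2\varrho=o(\Phi).
\]
For bounded $y$ the expression in braces has order $a^2$, and for large $y$ it is convex. So, for large $a$, the minimum is attained where $f(y)=f(b)/v$, that is, at $y=b(a\sqrt v)$. Thus $\Gamma(1)=b+\varrho$ and $\Gamma'(v)=\varrho(a\sqrt v)/v$. By regular variation we can fix $u\in(0,1/2)$ such that, for large $a$,
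\begin{equation}\label{slope}
|\Gamma'(v)-\varrho|\le\eps\varrho/3\qquad\text{for }|v-1|\le u .
\end{equation}

Before $\tau\wedge\zeta$, ruin under $L$ has intensity $\lambda_{s'}\Fb(Z_{s'}/c_{s'})\ge(1-\delta)a\Fb(Z_{s'})$. Hence, for $\sigma<\tau\wedge\zeta$,
\[
A_\sigma+\frac{v\Phi g_\sigma}{1-\delta}\ge\E_\sigma\int_\sigma^{\tau\wedge\zeta}qe^{-q(s'-\sigma)}\Big(Z_{s'}+\frac{v\Fb(Z_{s'})}{f(b)}\Big)ds'\ge(1-g_\sigma)\Gamma(v).
\]
Since $\Gamma(v)=o(\Phi)$, this gives
\begin{equation}\label{H1}
A_\sigma+(v+o(1))\Phi g_\sigma\ge\Gamma(v).
\end{equation}
In the other direction, \eqref{master} and Lemma \ref{L:CL}(c) give
\begin{equation}\label{H2}
A_\sigma+(1-o(1))\Phi g_\sigma\le\Gamma(1)+o(\varrho)+C\Err_\sigma+C\Phi b\,\Fb(Z_\sigma)I_{\{Z_\sigma<b\}}.
\end{equation}

Take $\sigma=s$ and subtract \eqref{H1} with $v=1-u$ from \eqref{H2}. As $b=o(\delta a)$, the last term of \eqref{H2} is at most $\Phi\chi_s$. By \eqref{slope}, the upper bound follows.

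For the lower bound let $\sigma=\inf\{s'\ge s:Z_{s'}\ge b\}$. On $\{\sigma<\tau\wedge\zeta\}$ the last term of \eqref{H2} vanishes. Subtracting \eqref{H2} from \eqref{H1} with $v=1+u$ gives
\[
g_\sigma\ge(1-\eps/2)h/q-K\Err_\sigma/\Phi .
\]
Before $\sigma^*=\sigma\wedge\tau\wedge\zeta$, the ruin intensity is at least $(1-\delta)a\Fb(b)=(1-\delta)h$. Consequently
\begin{align*}
g_s&\ge\Big(1-\frac\eps2\Big)\frac hq\,\E_s\Big[1-e^{-q(\sigma^*-s)}+e^{-q(\sigma^*-s)}I_{\{\sigma<\tau\wedge\zeta\}}\Big]-\frac{K\Err_s}\Phi\\
&\ge\Big(1-\frac\eps2\Big)\frac hq\,(1-g_s)-\frac{K\Err_s}\Phi .
\end{align*}
Since $h\to0$, the lower bound follows.\done

\pf{Theorem \ref{T:rate}} First let $t$ be regular. We take $t$ as the time origin, condition on $\mathcal F_t$ and put $\tau'=\tau\wedge\zeta$. By \eqref{bad}, $\Prob(\zeta<3\ell)=o(h)$, so we may replace $\tau$ by $\tau'$.

We have $a\E[U;U>\delta a]=o(\varrho)$. This is clear under (LT). Under (HT), Lemma \ref{L:RV} bounds it by $C\delta a^2\Fb(b)=O(\delta\varrho)$. Also $\Pi_\zeta\le Cp_{3\ell}$. Hence, for $s\le5\ell/2$, \eqref{bad} gives
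\begin{equation}\label{meanerr}
\E[\Err_s;s<\zeta]\le Ca\,e^{-q\ell/2}+a\cdot o(h)+o(\varrho)=o(\varrho).
\end{equation}
Let $G(s)=q\E[e^{-q(\tau'-s)};\tau'>s]$ and fix $\eps\in(0,1/2)$. By Proposition \ref{P:local}, for $s\le5\ell/2$,
\begin{equation}\label{G}
(1-\eps)h\,\Prob(\tau'>s)-o(h)\le G(s)\le(1+2\eps)h+qK\,\E[\chi_s;\tau'>s].
\end{equation}
Fubini's theorem and the formula for the ruin intensity give
\begin{align}
\int_{s_1}^{s_2}G(s)\,ds&=\E\big[e^{-q(\tau'-s_2)^+}-e^{-q(\tau'-s_1)};\tau'>s_1\big],\label{intG}\\
\int_{s_1}^{s_2}\E[\chi_s;\tau'>s]\,ds&\le2\delta\,\Prob(s_1<\tau'\le s_2+\delta).\label{intchi}
\end{align}

(a) Integrate the lower bound in \eqref{G} over $[0,\ell-3\ell_0]$. For $P=\Prob(\tau'\le\ell-2\ell_0)$ we obtain
\[
P+e^{-q\ell_0}\ge(1-\eps)(1-P)h\ell-o(h\ell).
\]
Since $h\ell\to0$, $e^{-q\ell_0}=o(h)$ and $\eps$ is arbitrary, $P\ge(1-o(1))h\ell$.

Now let $t$ be arbitrary. If $\lambda_t>a^2$, use Lemma \ref{L:over}. Otherwise, by Lemma \ref{L:env}, with probability $1-o(1)$ the time $t+\ell_0$ is regular and $a_{t+\ell_0}\le(1+\delta^3)a$. Applying the bound on $P$ at that time proves (a).

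(c) Fix $\Delta\in(0,1]$ and let $P_j=\Prob(j\Delta<\tau'\le(j+1)\Delta)$. Integrate the upper bound in \eqref{G} over $[j\Delta,(j+1)\Delta]\subset[0,5\ell/2]$. With \eqref{intchi} this gives
\[
q\Delta e^{-2q\Delta}P_{j+1}\le2h\Delta+2qK\delta(P_j+P_{j+1}).
\]
So $P_{j+1}\le K'(h+\delta P_j)$ for a constant $K'$, and by induction
\begin{equation}\label{Pj}
P_j\le2K'h+(K'\delta)^j .
\end{equation}
In particular $\Prob(\Delta<\tau'\le\ell)=o(1)$. By Lemma \ref{L:CL}(d) and \eqref{meanerr},
\[
\Prob(\tau'\le\Delta)\le e^{q\Delta}g_0\le e^{q\Delta}(\psi(0)+o(1)).
\]
Letting $\Delta\downarrow0$ proves (c).

(b) By \eqref{Pj}, $\Prob(\ell-\ell_0<\tau'\le2\ell+2)=O(h\ell)$. Integrate the upper bound in \eqref{G} over $[\ell-\ell_0,2\ell+1]$ and use \eqref{intG} and \eqref{intchi}. This yields
\[
(1-e^{-q\ell_0})\,\Prob(\ell<\tau'\le2\ell+1)\le(1+2\eps)h(\ell+\ell_0+1)+O(\delta h\ell),
\]
which proves (b).\done

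\subsection{Proofs of Section \ref{S:main}}

Given a stopping time $t_0$ of the climate with $a_{t_0}$ large, put
\[
t_{n+1}=t_n+\ell(a_{t_n}),\qquad H_n=h(a_{t_n})\,\ell(a_{t_n}).
\]
Then
\begin{equation}\label{sum}
\int_{t_0}^\infty h(a_s)\,ds\le\sum_{n\ge0}H_n\le C\int_{t_0}^\infty h(a_s)\,ds+o(1)\qquad\text{as }a_{t_0}\to\infty .
\end{equation}
The first inequality holds because $h$ is non-increasing. For the second, regular variation gives $H_n\le C\int_{t_n}^{t_{n+1}}h(a_s)\,ds$ when $a_{t_{n+1}}\le2a_{t_n}$. Along the other indices $a_{t_n}$ grows geometrically. They contribute $o(1)$, since $h\ell$ is bounded by a negative power of $a$.

\pf{Theorem \ref{T:test}} Write $\mathcal I=\int_0^\infty h(a_s)\,ds$. Let $t_0$ be the first time at which $a_t$ reaches a large fixed level. By Theorem \ref{T:rate}(a),
\[
\tfrac12\,\E\sum_nH_nI_{\{\tau>t_n\}}\le\sum_n\Prob(t_n<\tau\le t_{n+1})\le1 .
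\]
By \eqref{sum}, $\mathcal I<\infty$ a.s.\ on $\{\tau=\infty\}$.

For the converse, let $E\in\mathcal G_\infty$ with $E\subset\{\mathcal I<\infty\}$ and $\Prob(E)>0$. We have to show that $\Prob(E,\tau=\infty)>0$. Fix $\eps$ with $0<4\eps<\eta/(1+\eta)$.

Take $t_0=t+\ell(a_t)$ with $t$ deterministic. Since $\E[\lambda_t\mid\mathcal G_\infty]\le a_t+z$, Lemma \ref{L:env} shows that $t_0$ is regular with probability tending to one as $t\to\infty$. By \eqref{sum} and martingale convergence, $\Prob_{t_0}(E,\sum_nH_n\le\eps)\to I_E$ in probability. So, for large $t$, there is an event $D\in\mathcal F_{t_0}$ of positive probability on which $t_0$ is regular, $a_{t_0}$ is as large as we need, and
\[
\Prob_{t_0}\Big(E,\ \sum_nH_n\le\eps\Big)>1-\eps .
\]
These conditions involve only the environment, because past claims carry no further information on the climate. Given the environment, there is a positive probability that no claim occurs by time $t_0$. Thus $\Prob(D,\tau>t_0)>0$.

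Call step $n$ \emph{bad} if $t_{n+1}$ is not regular or $\ell(a_{t_{n+1}})>\ell(a_{t_n})+1$. Suppose that $t_1<\tau<\infty$ on $D$. Then there is an $n\ge0$ such that $t_n$ is regular, $\tau>t_n$, and either step $n$ is bad or
\[
t_n+\ell(a_{t_n})<\tau\le t_n+2\ell(a_{t_n})+1 .
\]
By Lemma \ref{L:env} and Theorem \ref{T:rate}(b), this event has probability at most $2H_n$ given $\mathcal F_{t_n}$. We intersect it with $\{H_0+\dots+H_n\le\eps\}\in\mathcal F_{t_n}$ and sum over $n$. For the event $\{\tau\le t_1\}$ we use Theorem \ref{T:rate}(c). On $D\cap\{\tau>t_0\}$ this gives
\[
\Prob_{t_0}\Big(\tau<\infty,\ \sum_nH_n\le\eps\Big)\le\frac1{1+\eta}+3\eps .
\]
On that event, $\Prob_{t_0}(E,\tau=\infty)\ge\eta/(1+\eta)-4\eps>0$.\done

\pf{Theorem \ref{T:tail}} Take $t_0$ deterministic and large. By \eqref{iter}, $a_{t_{n+1}}/a_{t_n}\to1$ and $\ell(a_{t_{n+1}})\le\ell(a_{t_n})+1$. Hence $H_n\sim\int_{t_n}^{t_{n+1}}h(a_s)\,ds$. Also $H_n\to0$ and $\sum_nH_n=\infty$. It is therefore enough to prove $\log\Prob(\tau>t_n)\sim-\sum_{j<n}H_j$. The upper bound follows from Theorem \ref{T:rate}(a).

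For the lower bound let $S_n=\Prob(\tau>t_n;\ t_0,\dots,t_n\text{ are regular})$. As in the previous proof, $S_0>0$. By Theorem \ref{T:rate}(c) and Lemma \ref{L:env}, $S_1/S_0\ge c_*:=\eta/(2+2\eta)$. By Theorem \ref{T:rate}(b) and Lemma \ref{L:env},
\[
S_{n+2}\ge S_{n+1}-(1+o(1))H_nS_n .
\]
If $t_0$ is large, all $H_n$ are small, and induction gives $S_{n+1}/S_n\ge c_*$ for all $n$. The recursion then shows that $S_{n+1}/S_n\to1$. Inserting this into the recursion gives $S_{n+2}/S_{n+1}\ge1-(1+o(1))H_n$, which proves the lower bound.\done

\pf{Proposition \ref{P:large}} (a) On the given event, a.s.\ infinitely many catastrophes satisfy $k_{T_i}Y_i>K_0a_{T_i}$. Select successively such catastrophe times, more than one year apart, starting once $a_t$ is large. By Lemma \ref{L:over}, the probability that the $n$-th selected time is finite and the company is still alive one year later is at most $2^{-n}$.

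(b) Replace the condition $3r\kappa<\omega_Y-\omega_U$ by $3r\kappa<\omega_Y-\omega$, and put $\widehat h(a)=a^{-\omega}$. Then both $h$ and the bound in \eqref{bad} are $o(\widehat h)$. Lemmas \ref{L:over} and \ref{L:CL} and Propositions \ref{P:master} and \ref{P:local} do not use \eqref{omega}. The left side of \eqref{meanerr} is now $o(a\widehat h)$, so the upper bound in \eqref{G} holds with $\widehat h$ in place of $h$. Hence parts (b) and (c) of Theorem \ref{T:rate} hold for $\widehat h$, and so does \eqref{sum}. The second half of the proof of Theorem \ref{T:test} uses nothing else about $h$.\done

\begin{thebibliography}{99}
\bibitem{AAM24} Albrecher, H., Azcue, P. and Muler, N. (2024). Optimal dividend strategies for a catastrophe insurer. \textit{Frontiers of Mathematical Finance} \textbf{3}(2), 304--344.
\bibitem{AAM25} Albrecher, H., Azcue, P. and Muler, N. (2025). Optimal dividends for a NatCat insurer in the presence of a climate tipping point. arXiv:2504.19151.
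\bibitem{AK} Albrecher, H. and Kainhofer, R. (2002). Risk theory with a nonlinear dividend barrier. \textit{Computing} \textbf{68}, 289--311.
\bibitem{As} Asmussen, S. (1998). Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities. \textit{Annals of Applied Probability} \textbf{8}, 354--374.
\bibitem{AA} Asmussen, S. and Albrecher, H. (2010). \textit{Ruin Probabilities}, 2nd ed. World Scientific.
\bibitem{CY} Cohen, A. and Young, V.R. (2020). Optimal dividend problem: asymptotic analysis. arXiv:2007.10834.
\bibitem{deF} De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. \textit{Transactions of the 15th International Congress of Actuaries} \textbf{2}, 433--443.
\bibitem{DR} Dutta, P.K. and Radner, R. (1999). Profit maximization and the market selection hypothesis. \textit{Review of Economic Studies} \textbf{66}(4), 769--798.
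\bibitem{EV} Embrechts, P. and Veraverbeke, N. (1982). Estimates for the probability of ruin with special emphasis on the possibility of large claims. \textit{Insurance: Mathematics and Economics} \textbf{1}, 55--72.
\bibitem{FPZ} Foss, S., Palmowski, Z. and Zachary, S. (2005). The probability of exceeding a high boundary on a random time interval for a heavy-tailed random walk. \textit{Annals of Applied Probability} \textbf{15}(3), 1936--1957.
\bibitem{G69} Gerber, H.U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. \textit{Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker} \textbf{69}, 185--228.
\bibitem{G81} Gerber, H.U. (1981). On the probability of ruin in the presence of a linear dividend barrier. \textit{Scandinavian Actuarial Journal} \textbf{1981}(2), 105--115.
\bibitem{GSS} Gerber, H.U., Shiu, E.S.W. and Smith, N. (2008). Methods for estimating the optimal dividend barrier and the probability of ruin. \textit{Insurance: Mathematics and Economics} \textbf{42}, 243--254.
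\bibitem{GR} Gordon, M.J. and Rosenthal, J.S. (2003). Capitalism's growth imperative. \textit{Cambridge Journal of Economics} \textbf{27}, 25--48.
\bibitem{Hipp} Hipp, C. (2003). Optimal dividend payment under a ruin constraint: discrete time and state space. \textit{Bl\"atter der DGVFM} \textbf{26}, 255--264.
\bibitem{Kl} Kl\"uppelberg, C. (1988). Subexponential distributions and integrated tails. \textit{Journal of Applied Probability} \textbf{25}, 132--141.
\bibitem{KLR} Kortschak, D., Loisel, S. and Ribereau, P. (2015). Ruin problems with worsening risks or with infinite mean claims. \textit{Stochastic Models} \textbf{31}, 119--152.
\bibitem{Ny} Nyrhinen, H. (2015). On real growth and run-off companies in insurance ruin theory. arXiv:1511.01763.
\bibitem{To} Topkis, D.M. (1978). Minimizing a submodular function on a lattice. \textit{Operations Research} \textbf{26}, 305--321.
\end{thebibliography}
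\end{document}
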